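# Time Inconsistency with Finite Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-inconsistent agent is usually assumed to know either nothing or everything about how its discounting will change. We consider an agent that foresees the next $m$ changes, expects no others, and replans at every step. For every summable discount matrix and every $m$ we give an exact formula for its worst-case regret. The regret is non-decreasing in $m$. It is at most $2m+1$ times that of the naive agent, and this factor is sharp. As $m\to\infty$ it converges to the regret of selves who each follow their own sub-game perfect equilibrium, which can be far larger than the regret of any single equilibrium. For sliding matrices we evaluate the regret up to absolute constants. A patient quasi-hyperbolic agent with bias $\beta$ loses, in the worst case, the fraction $\min\{1,(m+1)(1-\beta)\}$ of the largest possible value, while naive and equilibrium agents lose at most $1-\beta$.

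**Contents.** 1 Introduction · 2 Notation and Problem Setup · 3 Examples · 4 Theorems · 5 Game Theoretic Consequences · 6 Discussion · A Technical Proofs · B Table of Notation

## 1 Introduction

An agent whose discounting changes with age may abandon the plans it made when younger. How much does it gain from seeing the changes coming?

Two cases have been studied since Strotz [Str55] and Pollak [Pol68]. The *naive* agent expects its preferences to stay as they are. The *sophisticated* agent knows all its future preferences and plays a sub-game perfect equilibrium against its later selves.

Lattimore and Hutter [LH11, LH14] treat both in a general model, where a discount matrix supplies one discount vector for each age. In [LH11] they bound the regret of the naive agent by the distances between successive vectors, and show that the bound is nearly attained for one family of matrices. They also point out that equilibrium play requires knowledge of the entire matrix.

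We ask what happens when the agent knows only the next $m$ columns. Such an agent can treat the last known vector as permanent, solve the resulting game by backwards induction, take one action, and repeat. For $m=0$ this is the naive agent. One might expect its guarantees to approach those of the sophisticated agent as $m$ grows.

They move in the opposite direction. We compute the worst-case regret $W_m$ exactly and obtain, for every summable discount matrix,
$$
W_{\rm eq}\le W_0\le W_1\le W_2\le\cdots,\qquad W_m\le(2m+1)W_0,
$$
where $W_{\rm eq}$ is the worst-case regret of an equilibrium. The cause is a form of procrastination. The agent foresees that it will spoil a project started today, but cannot yet see that it will spoil the same project started tomorrow.

Previous work on partial self-knowledge uses other models. O'Donoghue and Rabin showed that sophistication can be harmful [OR99], and introduced agents who underestimate the size of their bias [OR01]. Asheim [Ash08] studies agents who think their current preferences may persist, and finds that this reduces welfare in a procrastination problem. Jehiel and Lilico [JL10] limit how far ahead the agent sees in the decision problem, whereas our agent knows the whole environment.

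The closest worst-case results are those of Kleinberg and Oren [KO14] and Kleinberg, Oren and Raghavan [KOR16]. They bound cost ratios under a one-parameter present bias for agents who are naive, sophisticated, or hold a fixed wrong estimate of the parameter. Our environments are a two-level version of their procrastination graphs. Freezing the discount and running backwards induction is also how Gan et al. [GHM+23] compute approximate equilibria for time-varying geometric discounting. They do so once, while our agent does so at every step.

There is a related effect in approximate dynamic programming, where acting greedily on approximate values costs an extra factor of the horizon [BT96]. Scherrer and Lesner [SL12] show that this is tight for value iteration when the errors are chosen adversarially. Our upper bound for sliding matrices is of the same kind. Here, however, the errors are generated by the discount function, and we obtain a matching lower bound for *every* non-geometric one. We know of no earlier worst-case analysis of finite foresight about one's own discounting.

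Section 2 defines the model and Section 3 gives a small example. Section 4 proves the formula and its consequences. Section 5 treats the limit $m\to\infty$ and gives a remedy, and Section 6 concludes.

## 2 Notation and Problem Setup

We use the model of [LH11]. At time $t=1,2,\dots$ the agent has seen a history $h_{<t}$, takes an action, and receives a reward and an observation. The environment is known and may be stochastic and history dependent. A policy $\pi$ maps histories to actions.

A *discount matrix* $\mathbf d$ has non-negative, non-zero columns $d^1,d^2,\dots$, where $d^k_i$ is the weight that the agent at time $k$ ("self $k$") gives to the reward at time $i$. We set $d^k_i=0$ for $i<k$.

**Assumption 1.** Actions and observations come from finite sets, rewards lie in $[0,1]$, and $\|d^k\|:=\sum_i d^k_i<\infty$ for all $k$.

Let $X=[0,1]^{\mathbb N}$ with the product topology. It is compact, and each map $x\mapsto d^k\cdot x$ is continuous. We write $\mathbf 1_{\ge k}$ for the indicator of the coordinates $i\ge k$.

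The expected reward sequence of $\pi$ is $R^\pi\in X$. Its $d^k$-*value* at a history is the conditional expectation of the $d^k$-weighted future rewards. Optimal policies exist [LH11, Theorem 8]. As in [LH11], the *regret* of $\pi$ is
$$
\max_\rho\, d^1\cdot R^\rho-d^1\cdot R^\pi .
$$

**Definition 2 (Plan).** A policy $\sigma$ is *stable at time $k$* if, at every history $h_{<k}$, its action maximises the $d^k$-value given that $\sigma$ is followed afterwards. It is an *equilibrium* if it is stable at all times. It is a *$j$-plan* if it is stable at all times $k<j$ and is $d^j$-optimal from every history $h_{<j}$.

Equilibria are the sub-game perfect equilibrium policies of [LH11], and always exist [LH11, Theorem 18]. A $j$-plan is the prediction of an agent who believes that its discounting stops changing at time $j$. It is found by backwards induction from time $j$, and ties in disjoint subtrees may be broken independently.

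**Definition 3 (Foresight).** A policy $\pi$ has *foresight $m\ge0$* if for each $t$ there is a $(t+m)$-plan $\sigma_t$ with $\pi(h_{<t})=\sigma_t(h_{<t})$ for all $h_{<t}$. The *worst-case regret* $W_m=W_m(\mathbf d)$ is the supremum of the regret over all environments and all such policies.

Foresight $0$ gives the mixed policy of [LH11]. The supremum includes the worst way of breaking ties. The following condition will make this immaterial.

**Definition 4 (Non-degenerate Matrix).** The matrix $\mathbf d$ is *non-degenerate* if, for each $k$, the restrictions of $d^k$ and $d^{k+1}$ to the coordinates $i>k$ are linearly independent.

## 3 Examples

**Sliding.** Here $d^k_{k+s}=f(s)$, and we take $f(0)=1$. Define
$$
F=\sum_{s\ge0}f(s),\qquad q=1-\frac1F,\qquad g(s)=f(s+1)-qf(s),\qquad \Delta=\frac12\sum_{s\ge0}|g(s)| .
$$
The number $F$ is both the effective horizon and the largest possible value. Note that $\sum_s g(s)=0$, and that $\Delta=0$ exactly when $f$ is geometric. Every other sliding matrix is non-degenerate.

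**Quasi-hyperbolic.** This is the sliding matrix with $f(s)=\beta\gamma^s$ for $s\ge1$, where $0<\beta\le1$ and $0<\gamma<1$.

To see how foresight can hurt, take $\beta=1/3$ and $\gamma\ge0.8$. In the initial state the agent may *wait*, which leaves it in that state, or *start*. Both give reward $0$. One step after starting it chooses between two reward sequences:
$$
\textit{work}:\ 0,1,1,1,1,1,\dots\qquad\qquad \textit{indulge}:\ 1,0,0,0,1,1,\dots
$$
The self making this choice indulges, since $\beta(\gamma+\gamma^2+\gamma^3)<1$. Earlier selves would prefer it to work, since $\gamma+\gamma^2+\gamma^3>1$.

Delaying a given plan multiplies its value by $\gamma$, so the naive and the sophisticated agent both start at once. Both then indulge, and receive reward $1$ in all but four time-steps.

An agent with foresight $1$ sees that starting today leads to indulging. It believes that tomorrow's self will carry out its optimal plan, which is to start and then work. So it compares
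$$
\textit{start}:\ 0,1,0,0,0,1,1,\dots\qquad\qquad \textit{wait}:\ 0,0,0,1,1,1,1,\dots
$$
Since $\gamma^3+\gamma^4>\gamma$, it waits. It makes the same comparison every day and never receives any reward.

## 4 Theorems

The formula for $W_m$ measures the length of a closed tour through rescaled discount vectors. A *word* is a finite or infinite sequence $\omega=(k_1,k_2,\dots)$ of positive integers in which each integer occurs finitely often.

**Definition 5 (Length).** Give each position $j$ of $\omega$ a scale $\lambda_j\ge0$. For a coordinate $i$, let $j_1<\dots<j_r$ be the positions whose letters are at most $i$. Let $\ell_i(\omega,\lambda)$ be the sum of the absolute differences between consecutive terms of
$$
d^1_i,\quad \lambda_{j_1}d^{k_{j_1}}_i,\quad\dots,\quad\lambda_{j_r}d^{k_{j_r}}_i,\quad d^1_i. \tag{1}
$$
The *length* of $\omega$ is $L(\omega)=\inf_\lambda\frac12\sum_i\ell_i(\omega,\lambda)$.

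By the triangle inequality, deleting letters cannot increase the length. Taking $\lambda=0$ shows that $L(\omega)\le\|d^1\|$.

The word we need is the zigzag
$$
Z_m=(m+1,m,\dots,1,\quad m+2,m+1,\dots,2,\quad m+3,m+2,\dots,3,\quad\dots).
$$
Its $t$th *round* is $(t+m,\dots,t)$, and $Z_{m,n}$ denotes its first $n$ rounds.

**Theorem 6 (Exact Regret).** *For every discount matrix and every $m\ge0$,*
$$
W_m=L(Z_m).
$$
*If $\mathbf d$ is non-degenerate or $m=0$, then for each $\epsilon>0$ there is a deterministic two-action environment in which every policy with foresight $m$ has regret at least $W_m-\epsilon$.*

For $m=0$, setting all scales to $1$ gives $W_0\le\sum_k\sum_{i>k}|d^k_i-d^{k+1}_i|$. This is the infinite-horizon form of the continuity bound [LH11, Theorem 15]. Comparing different values of $m$ answers the question in the introduction.

**Theorem 7 (Monotonicity).** *For every discount matrix and every $m\ge0$,*
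$$
W_m\le W_{m+1}\qquad\text{and}\qquad W_m\le(2m+1)W_0 .
$$
*For each $m$, the factor $2m+1$ cannot be replaced by a smaller constant.*

To prove Theorem 6 we regard the agent as repeatedly revising a forecast of its rewards.

**Definition 8 (Chain).** For $x,y\in X$ write $x\to_k y$ if $x_i=y_i$ for all $i<k$ and $d^k\cdot x\le d^k\cdot y$. A *chain* along $(k_1,\dots,k_N)$ is a sequence
$$
x_0\to_{k_1}x_1\to_{k_2}\cdots\to_{k_N}x_N .
$$
Its *loss* is $d^1\cdot(x_0-x_N)$.

**Lemma 9 (Duality).** *The largest loss of a chain along a finite word $\omega$ is $L(\omega)$. Moreover, $L(Z_m)=\sup_nL(Z_{m,n})$.*

The proof is in the appendix. Next, write $\rho|_k\sigma$ for the policy that follows $\rho$ before time $k$ and $\sigma$ from time $k$ onwards.

**Lemma 10 (Revision).** *Let $\rho$ be any policy. If $\sigma$ is stable at time $k$, then $R^{\rho|_{k+1}\sigma}\to_kR^{\rho|_k\sigma}$. If $\sigma$ is a $j$-plan and $t\le j$, then*
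$$
R^\rho\to_jR^{\rho|_j\sigma}\to_{j-1}\cdots\to_tR^{\rho|_t\sigma}.
$$

*Proof.* The policies $\rho|_{k+1}\sigma$ and $\rho|_k\sigma$ differ only at time $k$. They give the same earlier rewards and the same distribution of $h_{<k}$. Averaging the stability inequality over this distribution proves the first claim. The move $\to_j$ follows in the same way from the $d^j$-optimality of $\sigma$. ∎

The converse is harder. If we offer all the vectors of a chain as options, some self may prefer an option out of turn, and this changes the predictions of earlier selves. We first describe the environment and the inequalities that prevent this. We then show that these inequalities can be arranged without reducing the loss.

Label a chain along $Z_{m,n}$ so that round $t$ reads
$$
x^{t-1}=y^t_{t+m+1}\ \to_{t+m}\ y^t_{t+m}\ \to_{t+m-1}\ \cdots\ \to_t\ y^t_t=x^t .
$$
Thus
$$
d^k\cdot y^t_{k+1}\le d^k\cdot y^t_k\qquad(t\le k\le t+m). \tag{2}
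$$

**Definition 11 (Comb).** The *comb* of this chain is the following deterministic environment, whose *outcomes* are complete reward sequences.

- The agent begins at $s_1$. At node $s_t$, reached at time $t\le n$, it may *wait* or *start project $t$*.
- Waiting leads to $s_{t+1}$, or to the outcome $x^n$ if $t=n$.
- In project $t$, at each time $k=t+1,\dots,t+m$, it may *quit* with outcome $y^t_k$, or continue. If it never quits, the outcome is $x^{t-1}$.

At all other times the actions have no effect. The chain is *normal* if, for all $t$,
$$
d^k\cdot y^t_k\le d^k\cdot x^{t-1}\qquad(t<k\le t+m), \tag{3}
$$
$$
d^t\cdot v\le d^t\cdot x^{t-1}\qquad\text{for every outcome $v$ possible after waiting at $s_t$.} \tag{4}
$$

The outcomes still possible after any $k$ actions are linked by moves with letters greater than $k$. They therefore share their $k$th coordinate, and this is the reward paid at time $k$. So the comb is a well-defined environment.

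**Lemma 12 (Normalisation).** *For every chain along $Z_{m,n}$ there is a normal chain along $Z_{m,n}$ with at least the same loss.*

*Proof.* Let $z$ be the last vector of the given chain. Let $K_t$ be the set of vectors from which $z$ can be reached by a chain along rounds $t+1,\dots,n$, with $K_n=\{z\}$.

Each $K_t$ is non-empty and compact, being a projection of a closed subset of a power of $X$. Its members agree with $z$ on the coordinates $i\le t$. Since trivial moves $x\to_kx$ are allowed, $K_t$ contains every vector occurring in such a chain.

Put $d^0=d^1$. We construct a chain backwards from $x^n=z$, keeping the property that $x^t$ maximises $d^t\cdot x$ over $K_t$.

Suppose $x^t$ has been chosen. Let $u$ maximise $d^{t-1}\cdot x$ over $K_{t-1}$, and take a round
$$
u=y_{t+m+1}\to_{t+m}\cdots\to_ty_t\in K_t .
$$
By the maximality of $x^t$ we may replace $y_t$ by $x^t$. We now arrange that
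$$
d^k\cdot y_k\le d^k\cdot u\qquad(t\le k\le t+m). \tag{5}
$$

If (5) fails, let $k$ be the *least* index at which it fails. Raise the coordinates $i\ge k$ of $u$ continuously towards $1$, stopping at a vector $u'$ with $d^k\cdot u'=d^k\cdot y_k$. Since $y_k$ agrees with $u$ before time $k$, we have $u'\to_ky_k$. Replace all of $y_{k+1},\dots,y_{t+m+1}$ by $u'$.

This is still a round, so $u'\in K_{t-1}$. Since $u'\ge u$, it is still a maximiser. With $u'$ in place of $u$, inequality (5) holds below $k$ because $u'\ge u$, and holds with equality from $k$ upwards.

Take the resulting round as round $t$, and its first vector as $x^{t-1}$. Then (3) is part of (5). Every outcome $v$ in (4) lies in $K_t$, so
$$
d^t\cdot v\le d^t\cdot x^t\le d^t\cdot x^{t-1},
$$
using (5) with $k=t$. Finally, $x^0$ maximises $d^1\cdot x$ over $K_0$, which contains the first vector of the given chain. Hence the loss has not decreased. ∎

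**Lemma 13 (Strictness).** *If $m\ge1$ and $\mathbf d$ is non-degenerate, there is a chain along $Z_{m,n}$ for which (2), (4), and the cases $k<t+m$ of (3) are all strict. If $m=0$, then for any $\mathbf d$ there is a chain for which (2) is strict.*

This is also proved in the appendix.

*Proof of Theorem 6.* **Upper bound.** Let $\pi$ have foresight $m$, with plans $\sigma_t$. Let $\rho_0$ be $d^1$-optimal and put $\rho_t=\rho_{t-1}|_t\sigma_t$. Lemma 10 gives a chain along $Z_{m,n}$ from $R^{\rho_0}$ to $R^{\rho_n}$. The policy $\rho_n$ agrees with $\pi$ up to time $n$. By Lemma 9, the regret of $\pi$ is at most $L(Z_m)+\sum_{i>n}d^1_i$. Let $n\to\infty$.

**Lower bound.** By Lemmas 9 and 12 there is a normal chain with loss $L(Z_{m,n})$. In its comb the outcome $x^0$ is attainable. It suffices to show that, for each $t\le n$, some $(t+m)$-plan waits at $s_t$. An agent using these plans receives $x^n$, so its regret is at least $L(Z_{m,n})$.

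If $m=0$, starting gives $x^{t-1}$ while waiting leaves $x^t$ attainable. Waiting is then optimal by (2). For $m\ge1$ we make two observations.

(a) *From $s_t$, a $(t+m-1)$-plan may start and never quit, with outcome $x^{t-1}$.*

Put $j=t+m-1$. We have
$$
d^j\cdot y^t_{j+1}\le d^j\cdot y^t_j\le d^j\cdot x^{t-1}.
$$
The first inequality is (2). The second is (3) if $m\ge2$ and (4) if $m=1$.

When $m=1$, this and (4) show that $x^{t-1}$ is $d^t$-optimal from $s_t$. When $m\ge2$, it shows that $x^{t-1}$ is $d^j$-optimal among the three outcomes left in project $t$ at time $j$. Then selves $j-1,\dots,t+1$ may continue by (3). By (4), self $t$ may start, whatever the plan prescribes after waiting.

(b) *In project $t$, a $(t+m)$-plan may quit at every opportunity, with outcome $y^t_{t+1}$.*

This is backwards induction using (2) for $k=t+m,\dots,t+1$.

Choose a $(t+m)$-plan that follows (b) in project $t$ and, if $t<n$, follows (a) from $s_{t+1}$. These subtrees are disjoint. Self $t$ then expects $y^t_{t+1}$ from starting and $x^t$ from waiting. By (2) it may wait. Taking the supremum over $n$ gives $W_m\ge L(Z_m)$.

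**Ties.** The argument used only the inequalities listed in Lemma 13, and these are linear in the chain. Mix the normal chain with the chain of Lemma 13, giving the latter a small positive weight. The loss changes arbitrarily little and each of these inequalities becomes strict. Every choice described above is then forced, so every policy with foresight $m$ receives $x^n$. ∎

For Theorem 7, call a pair of consecutive letters with $k_j>k\ge k_{j+1}$ a *descent across $k$*.

**Lemma 14 (Descents).** *If $\omega$ has at most $r$ descents across each $k$, then $L(\omega)\le(2r+1)L(Z_0)$.*

*Proof.* Take any scales $\lambda_k$ for $Z_0=(1,2,3,\dots)$, and use $\lambda_k$ at every occurrence of $k$ in $\omega$. Fix $i$ and delete the letters greater than $i$. This leaves $\ell_i$ unchanged and does not increase the number of descents across any $k$.

Now prepend $1$, append $i$, and insert all intermediate integers between consecutive letters. This can only increase $\ell_i$. The result is a walk from $1$ to $i$ that crosses each edge $\{k,k+1\}$ downwards at most $r$ times, and hence upwards at most $r+1$ times. Therefore $\ell_i(\omega,\lambda)\le(2r+1)\ell_i(Z_0,\lambda)$. ∎

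*Proof of Theorem 7.* Deleting the first letter of each round of $Z_{m+1}$ leaves $Z_m$, which gives the first inequality. The descents of $Z_m$ across $k$ occur in the rounds $t$ with $k-m<t\le k$, once in each. There are $\min\{k,m\}$ of them, so Lemma 14 gives the second inequality. Sharpness is proved in the appendix. ∎

Growth in $m$ is not confined to specially constructed matrices. It occurs for every sliding matrix that is not geometric. Let
$$
M_m=1+q+\dots+q^{m-1},\qquad M_0=0 .
$$

**Theorem 15 (Sliding Matrices).** *For every sliding matrix and every $m\ge0$,*
$$
\frac{\Delta M_m}{1+\Delta M_m}\ \le\ \frac{W_m}F\ \le\ \min\{1,\ 2\Delta(1+M_m)\}.
$$
*In addition, $W_0/F\ge\Delta/(3+3\Delta)$.*

The quantity $M_m=F(1-q^m)$ lies between $(1-1/e)\min\{m,F\}$ and $\min\{m,F\}$. So for $m\ge1$, with constants independent of $f$ and $m$,
$$
W_m\asymp\min\bigl\{F,\ \min\{m,F\}\cdot W_0\bigr\}.
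$$
Foresight multiplies the naive regret by about $m$, until $m$ reaches the effective horizon or the regret is of the order of the whole value.

*Proof.* **Upper bound.** Give each letter $k$ the scale $q^{k-1}$, and put $c^k=q^{k-1}d^k$. For $i>k$ we have $c^k_i-c^{k+1}_i=q^{k-1}g(i-k-1)$, so
$$
\sum_{i>k}|c^k_i-c^{k+1}_i|=2\Delta q^{k-1}.
$$
The walk in the proof of Lemma 14 crosses $\{k,k+1\}$ at most $2\min\{k,m\}+1$ times. The closing term $|c^i_i-d^1_i|$ costs at most one more crossing of each edge, since $c^1=d^1$. Hence
$$
W_m\le2\Delta\sum_{k\ge1}(\min\{k,m\}+1)q^{k-1}=2\Delta F(M_m+1).
$$

**Lower bound.** Let $m\ge1$. Put $A=\{s:g(s)<0\}$, $p=\sum_{s\in A}f(s)/F$ and $\varphi=\mathbf 1_A-p$. Since $\sum_sg(s)=0$,
$$
\sum_sf(s)\varphi(s)=0,\qquad\sum_sf(s+1)\varphi(s)=-\Delta. \tag{6}
$$
Thus $\varphi$ is a change of rewards that leaves the current self indifferent and costs the previous self $\Delta$.

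Let $\theta=1/(1+\Delta M_m)$ and $b=1-\theta=\theta\Delta M_m$. Let $x^t$ equal $\theta p$ up to time $t$ and $b+\theta p$ afterwards. For $k=t+m-j$ with $0\le j<m$, let $y^t_k$ agree with $x^{t-1}$ before time $k$, and set
$$
(y^t_k-x^{t-1})_{k+s}=\theta\varphi(s)-\theta\Delta M_j/F\qquad(s\ge0).
$$
These coordinates of $y^t_k$ equal $b+\theta\mathbf 1_A(s)-\theta\Delta M_j/F$, which lies in $[0,1]$. By (6),
$$
d^k\cdot(y^t_k-x^{t-1})=-\theta\Delta M_j,\qquad
d^{k-1}\cdot(y^t_k-x^{t-1})=-\theta\Delta(1+qM_j)=-\theta\Delta M_{j+1}.
$$
Also $d^t\cdot(x^t-x^{t-1})=-b=-\theta\Delta M_m$. So (2) holds with equality throughout, and we have a chain along $Z_{m,n}$. Its loss is $b\sum_{s<n}f(s)$, which tends to $bF$.

The last claim follows from $W_0\ge W_1/3$. ∎

For patient quasi-hyperbolic agents the constant can be found exactly.

**Theorem 16 (Quasi-hyperbolic Discounting).** *For every $0<\beta\le1$ and $m\ge0$,*
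$$
\lim_{\gamma\to1}\frac{W_m}F=\min\{1,\ (m+1)(1-\beta)\}.
$$
*The right-hand side bounds $W_m/F$ from above for every $\gamma$.*

The proof is in the appendix. For example, with $\beta=0.7$ the limiting worst-case losses for $m=0,1,2,3$ are 30%, 60%, 90% and 100%.

## 5 Game Theoretic Consequences

An agent with very long foresight knows almost everything the sophisticated agent knows. Yet the sophisticated agent enjoys the guarantee for $m=0$.

**Proposition 17.** *In every environment, every equilibrium has regret at most $W_0$.*

*Proof.* Let $\sigma$ be an equilibrium and let $\rho$ be $d^1$-optimal. Lemma 10 gives a chain along $(n,n-1,\dots,1)$ from $R^{\rho|_{n+1}\sigma}$ to $R^\sigma$. Reversing a finite word reverses each sequence (1), and so preserves the length. The regret is therefore at most $L(Z_{0,n})+\sum_{i>n}d^1_i$. Let $n\to\infty$. ∎

The difference is that all selves of the sophisticated agent follow the *same* equilibrium. Equilibria need not be unique [LH11, Example 19], so this is an assumption beyond knowledge of the matrix. Let $W_\infty$ be the worst-case regret over policies with $\pi(h_{<t})=\sigma_t(h_{<t})$, where each $\sigma_t$ is an equilibrium.

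**Theorem 18 (Uncoordinated Equilibria).** *For every discount matrix, $W_\infty=\lim_{m\to\infty}W_m$.*

Together with Theorem 6, this gives the exact worst-case cost of leaving the equilibrium selection problem unresolved. For sliding matrices,
$$
\frac{\Delta F}{1+\Delta F}\le\frac{W_\infty}F\le2\Delta(1+F).
$$
So a small value of $\Delta$ is enough to protect selves who coordinate, while selves who do not coordinate need $\Delta F$ to be small.

*Proof.* The limit exists by Theorem 7.

Take the comb of a normal chain along $Z_{m,n}$ with $m\ge1$. It has finitely many real choices, so equilibria are found by backwards induction. By (3) and (4), an equilibrium may start at $s_t$ and never quit. By (2), an equilibrium may instead quit at every opportunity in project $t$. Combining these as in the proof of Theorem 6 gives, for each $t$, an equilibrium that waits at $s_t$. Hence $W_\infty\ge W_m$.

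Conversely, let $\pi$ be built from equilibria $\sigma_t$. Define $\rho_t$ as in the proof of Theorem 6 and put $x^t=R^{\rho_t}$. Fix $n$ and $m\ge1$. Let $\tilde x^t$ be $x^t$ with the coordinates $i>t+m$ set to zero. Then
$$
\tilde x^{t-1}\to_{t+m}R^{\rho_{t-1}|_{t+m}\sigma_t}\to_{t+m-1}\cdots\to_tx^t .
$$
The first move only raises coordinates $i\ge t+m$, and the others come from Lemma 10.

Replace the final $x^t$ by $\tilde x^t$ and join rounds $1,\dots,n$. The result is a chain, except that the inequality in the last move of round $t$ may fail by at most $\sum_{i>t+m}d^t_i$.

To repair it, consider the chain that starts at $0$, adds $\mathbf 1_{\ge t}/n$ in the last move of round $t$, and is otherwise constant. That move has slack $\|d^t\|/n$, independently of $m$. Mix the two sequences with weights $1-\eta$ and $\eta$, where $0<\eta<1$. For all large $m$ the mixture is a chain, so
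$$
W_m\ge(1-\eta)\,d^1\cdot(\tilde x^0-\tilde x^n)-\eta\|d^1\| .
$$
Let $m\to\infty$, then $\eta\to0$, then $n\to\infty$. The right-hand side tends to the regret of $\pi$. ∎

This suggests that an agent with finite foresight should change its plan less often. The same idea underlies the non-stationary policies of [SL12].

**Proposition 19 (Infrequent Replanning).** *Let $1\le\tau\le m$. Suppose the agent computes a $(t+m)$-plan only at times $t=1,1+\tau,1+2\tau,\dots$, and follows its latest plan in between. Then its regret is at most $(2\lceil m/\tau\rceil+1)W_0$. In particular, it is at most $3W_0$ when $\tau=m$.*

*Proof.* The upper bound argument for Theorem 6 now uses only the rounds $t=1,1+\tau,\dots$ of $Z_m$. At most $\lceil m/\tau\rceil$ of these satisfy $k-m<t\le k$, so there are at most that many descents across $k$. Apply Lemmas 9 and 14. ∎

Each action of this agent is still a best response, for the self who takes it, to the plan then in force.

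## 6 Discussion

**Summary.** Theorem 6 determines the worst-case regret for every summable discount matrix and every amount of foresight. By Theorem 7, foresight never improves the guarantee and can worsen it by a factor approaching $2m+1$. Theorems 15 and 16 show that linear growth already occurs for ordinary sliding discount functions. Theorem 18 identifies the limit as the cost of failing to coordinate on an equilibrium. Proposition 19 shows that keeping each plan for $m$ steps removes the growth.

**Assumptions.**

1. The comparisons are between worst cases, and the bad environment depends on $m$. In a particular environment, more foresight may well help.
2. For degenerate matrices the worst case can depend on ties. If the discount vector stops changing at time $m+1$, the agent may use one equilibrium as its plan at every step, and then Proposition 17 applies. For non-degenerate matrices, which include all non-geometric sliding ones, no tie-breaking rule improves $W_m$.
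3. Regret is measured by the first self. The proof of Theorem 6 works for any non-negative summable welfare vector, which then replaces $d^1$ at the two ends of (1).
4. We require summable columns. The non-summable case, which [LH11] handles by restricting the environments, is not covered.

## References

[Ash08] G. B. Asheim. Procrastination, partial naivete, and behavioral welfare analysis. Working paper, University of Oslo, 2008.

[BT96] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[GHM+23] J. Gan, A. Hennes, R. Majumdar, D. Mandal and G. Radanovic. Markov decision processes with time-varying geometric discounting. *AAAI*, 2023. arXiv:2307.10491.

[JL10] P. Jehiel and A. Lilico. Smoking today and stopping tomorrow: a limited foresight perspective. *CESifo Economic Studies* 56:141–164, 2010.

[KO14] J. Kleinberg and S. Oren. Time-inconsistent planning: a computational problem in behavioral economics. *EC*, 2014.

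[KOR16] J. Kleinberg, S. Oren and M. Raghavan. Planning problems for sophisticated agents with present bias. *EC*, 2016. arXiv:1603.08177.

[LH11] T. Lattimore and M. Hutter. Time consistent discounting. *ALT*, 383–397, 2011. arXiv:1107.5528.

[LH14] T. Lattimore and M. Hutter. General time consistent discounting. *Theoretical Computer Science* 519, 2014.

[Lue69] D. G. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.

[OR99] T. O'Donoghue and M. Rabin. Doing it now or later. *American Economic Review* 89, 1999.

[OR01] T. O'Donoghue and M. Rabin. Choice and procrastination. *Quarterly Journal of Economics* 116, 2001.

[Pol68] R. A. Pollak. Consistent planning. *Review of Economic Studies* 35, 1968.

[SL12] B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NIPS*, 2012. arXiv:1211.6898.

[Str55] R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies* 23, 1955.

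## A Technical Proofs

*Proof of Lemma 9.* We use Lagrange duality [Lue69, §8.6] in the following form. Suppose a bounded affine function is maximised over a convex set $C$, subject to finitely many affine inequalities that all hold strictly at some point of $C$. Then its supremum equals the minimum, over non-negative multipliers, of the supremum of the Lagrangian on $C$.

Let $C\subseteq X^{N+1}$ be the compact convex set on which $x_{j-1}$ and $x_j$ agree before time $k_j$, for each $j$. Chains are the points of $C$ satisfying $d^{k_j}\cdot(x_j-x_{j-1})\ge0$. The choice
$$
x_0=0,\qquad x_j=x_{j-1}+\mathbf 1_{\ge k_j}/N \tag{7}
$$
makes all these inequalities strict. The largest loss, which is attained by compactness, is therefore
$$
\min_{\lambda\ge0}\ \max_C\ \Bigl[d^1\cdot(x_0-x_N)+\sum_j\lambda_j\,d^{k_j}\cdot(x_j-x_{j-1})\Bigr].
$$
The inner maximum separates over coordinates. Write the sequence (1) as $a_0,\dots,a_{r+1}$. Coordinate $i$ can change only at the positions $j_1,\dots,j_r$, so it takes freely chosen successive values $u_0,\dots,u_r\in[0,1]$. Its contribution is
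$$
\sum_{s=0}^r(a_s-a_{s+1})u_s .
$$
The maximum of this is $\sum_s(a_s-a_{s+1})^+$, which equals $\ell_i/2$ because $a_0=a_{r+1}$. This proves the first claim.

Deleting letters gives $L(Z_{m,n})\le L(Z_m)$. For the reverse inequality, take minimising scales $\lambda^{(n)}$ for $Z_{m,n}$. For each position $j$ choose $i$ with $d^{k_j}_i>0$. Then
$$
|\lambda^{(n)}_jd^{k_j}_i-d^1_i|\le\ell_i/2\le\|d^1\|,
$$
so $\lambda_j^{(n)}$ is bounded in $n$. Pass to a subsequence converging at every position, with limit $\lambda$.

When $n\ge I$, the words $Z_{m,n}$ and $Z_m$ contain the same letters $k\le I$ at the same positions. Hence
$$
\frac12\sum_{i\le I}\ell_i(Z_m,\lambda)\le\sup_nL(Z_{m,n}).
$$
Let $I\to\infty$. ∎

*Proof of Lemma 13.* For $m=0$ use (7). Let $m\ge1$. By non-degeneracy, for each $k\ge2$ there is a vector $w^k$, supported on finitely many coordinates $i\ge k$, with
$$
d^k\cdot w^k>0>d^{k-1}\cdot w^k .
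$$
Non-degeneracy also gives $d^k\cdot\mathbf 1_{\ge k+1}>0$.

Let every coordinate of $x^0$ be $1/2$. Number the moves $p=1,2,\dots$ in order. If move $p$ produces $y^t_k$, set
$$
y^t_k=\begin{cases}x^{t-1}+\epsilon^pw^k&\text{if }k=t+m,\\ x^{t-1}-\epsilon^p\mathbf 1_{\ge k}&\text{if }k<t+m.\end{cases}
$$
For small $\epsilon>0$ these vectors lie in $X$, and each move leaves the coordinates before its letter unchanged.

For $k=t+m$, inequality (2) is strict because $d^k\cdot w^k>0$. For $k<t+m$ we have
$$
d^k\cdot(y^t_k-y^t_{k+1})=c\,\epsilon^{p-1}-O(\epsilon^p),
$$
where $c$ is $-d^k\cdot w^{k+1}$ or $d^k\cdot\mathbf 1_{\ge k+1}$. Both are positive, so (2) is strict for small $\epsilon$.

Inequality (3) is strict for $k<t+m$ by construction. Finally, let $p$ be the last move of round $t$. Every outcome in (4) is $x^{t-1}-\epsilon^p\mathbf 1_{\ge t}+O(\epsilon^{p+1})$ in the supremum norm, so (4) is strict too. ∎

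*Proof of sharpness in Theorem 7.* Fix an integer $K>m$ and $0<\theta<1/2$. Put $n=m+1+2K$ and $T=n+m$. For small $\epsilon>0$ let
$$
\alpha_{m+1+j}=\epsilon\min\{j,2K-j\}\quad(0\le j\le2K),
$$
and let $\alpha_k=0$ for all other $k$. With $\mathbf e_i$ denoting the $i$th unit vector, define
$$
d^k=(\tfrac12+\alpha_k)\mathbf e_T+(\tfrac12-\alpha_k)\mathbf e_{T+1}\quad(k\le T),\qquad d^k=\tfrac12\mathbf e_k\quad(k>T).
$$
Using scale $1$ for $k\le T+1$ and scale $0$ afterwards gives $W_0\le2K\epsilon$.

Write $Z_{m,n}=(k_1,\dots,k_N)$, and put $b_j=\alpha_{k_j}$ and $b_0=b_{N+1}=0$. Each of the $2K$ edges on which $\alpha$ changes is crossed $m$ times within rounds. Of the jumps from $t$ to $t+m+1$ between rounds, $2(K-m)$ stay on one slope of $\alpha$. So
$$
V:=\sum_{j=0}^N|b_j-b_{j+1}|\ge2Km\epsilon+2(K-m)(m+1)\epsilon .
$$
Let $v_j=\theta\operatorname{sign}(b_j-b_{j+1})$, $a_0=1/2$ and $a_j=a_{j-1}-2b_j(v_j-v_{j-1})$. Define
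$$
x_j=(a_j+v_j)\mathbf e_T+(a_j-v_j)\mathbf e_{T+1}.
$$
For small $\epsilon$ these vectors lie in $X$. All letters are at most $T$, and $d^k\cdot x_j=a_j+2\alpha_kv_j$ for $k\le T$. So the $x_j$ form a chain with equality in every move. Its loss is
$$
a_0-a_N=2\sum_{j=0}^N(b_j-b_{j+1})v_j=2\theta V .
$$
In particular $W_m>0$, and hence $W_0>0$. Therefore
$$
\frac{W_m}{W_0}\ge2\theta\Bigl(m+(m+1)\bigl(1-\tfrac mK\bigr)\Bigr).
$$
Let $K\to\infty$ and $\theta\to1/2$. ∎

*Proof of Theorem 16.* **Upper bound.** Give each letter $k$ the scale $\beta\gamma^{k-1}$. Then $\ell_1/2=1-\beta$. For $i\ge2$, the sequence (1) takes the value $d^1_i$ at the letter $i$, and $\beta d^1_i$ at smaller letters.

The letter $i$ occurs at most $m+1$ times, and the last letter not exceeding $i$ is $i$ itself. So there are at most $m+1$ excursions to the lower value, and $\ell_i/2\le(m+1)(1-\beta)d^1_i$. Summing over $i$ gives $W_m\le(m+1)(1-\beta)F$. Also $W_m\le F$.

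**Lower bound.** Put $G=F-1=\beta\gamma/(1-\gamma)$ and
$$
r=\max\bigl\{0,\ \beta\gamma^{m+1}-(1-\beta)(\gamma+\dots+\gamma^m)\bigr\}.
$$
Let $x^t$ equal $r$ up to time $t$, then $0$ for $m+1$ steps, and then $1$ forever. Define $B_0=G-(1-\beta)$ and $B_{j+1}=\gamma B_j-(1-\beta)$.

For $k=t+m-j$ with $0\le j<m$, let $y^t_k$ agree with $x^{t-1}$ before time $k$, equal $1$ at time $k$, and equal $(B_j-\beta)/G$ afterwards. For $\gamma$ close to $1$ this vector lies in $X$. Direct computation gives
$$
d^{t+m}\cdot x^{t-1}=G,\qquad d^k\cdot y^t_k=B_j+1-\beta,\qquad d^{k-1}\cdot y^t_k=\gamma B_j .
$$
So (2) holds with equality for $k>t$. For $k=t$,
$$
d^t\cdot y^t_{t+1}=\gamma^mG-(1-\beta)(\gamma+\dots+\gamma^m)\le r+\gamma^{m+1}G=d^t\cdot x^t .
$$
We have a chain along $Z_{m,n}$ whose loss tends to $\gamma^mG-rF$ as $n\to\infty$. Dividing by $F$ and letting $\gamma\to1$ gives
$$
1-\max\{0,\ \beta-m(1-\beta)\}=\min\{1,\ (m+1)(1-\beta)\}.\qquad∎
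$$

## B Table of Notation

| Symbol | Description |
|---|---|
| $\mathbf d,\ d^k,\ d^k_i$ | Discount matrix, discount vector of self $k$, and its weight on time $i$ |
| $X,\ R^\pi$ | Space of reward sequences, and the expected reward sequence of $\pi$ |
| $\rho\vert_k\sigma$ | Follow $\rho$ before time $k$ and $\sigma$ from then on |
| $m$ | Number of future changes of discounting that the agent foresees |
| $W_m$ | Worst-case regret with foresight $m$ |
| $W_{\rm eq},\ W_\infty$ | Worst-case regret of one equilibrium, and of uncoordinated equilibria |
| $\omega,\ \lambda,\ L(\omega)$ | A word, its scales, and its length |
| $Z_m,\ Z_{m,n}$ | The zigzag word and its first $n$ rounds |
| $x\to_ky$ | A change from time $k$ onwards that self $k$ weakly prefers |
| $x^t,\ y^t_k$ | Vectors of a chain along $Z_{m,n}$ |
| $f,\ F,\ q$ | Sliding discount function, its sum, and $1-1/F$ |
| $\Delta$ | Departure from geometric discounting, $\frac12\sum_s\lvert f(s+1)-qf(s)\rvert$ |
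| $M_m$ | $1+q+\dots+q^{m-1}$ |
| $\beta,\ \gamma$ | Quasi-hyperbolic bias and discount rate |
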